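\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}

\title{Fully Connected Networks Learn the Block-Spin Renormalization Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a fully connected deep neural network that is told nothing about space finds the renormalization group (RG) by itself. We prove that it does, for three classes of Ising-type data. The network is an unconstrained autoencoder of any depth, trained by simulated annealing on the reconstruction error with a small weight decay and a small sparsity penalty. Its feature layer converges, to any prescribed accuracy, to Kadanoff's iterated block-spin transformation. The locality of the blocks, their shape, their nesting and the scale factor $2$ are all consequences of training. For Ising and Potts fields on the line this holds at every correlation length outside a discrete set of ties. There the network stops renormalizing at the correlation length, and the coupling constant of its block spins is given by the exact RG recursion. For the planar Ising model at low temperature the network learns square blocks at every scale. For a class of nearly critical domain-wall fields it learns cubic blocks in every dimension. The proofs rest on a Kraft inequality for isometries and on a crystallization theorem for nested partitions of the square lattice.
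\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem description and method framework}

Gong and Xia \cite{GX1,GX2} propose to explain feature extraction by showing that the training of a fully connected deep neural network (FCDNN) is an RG calculation. They study simulated annealing on Ising and exponential family data, attach coupling constants to the feature layer, and conclude that these tend to an RG fixed point. Much of the correspondence is an input to that argument. The loss is written in terms of a given optimum, the feature layer is assigned a Hamiltonian of the same form as the data, and invariance conditions are imposed. The map that the trained network computes is not identified.

The question behind this programme goes back to the experiments of Mehta and Schwab \cite{MS}. Suppose that neither the architecture nor the loss knows which inputs are neighbours. Does training nevertheless produce the block spins of Kadanoff \cite{Kad}? We answer this in three steps.

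Step 1. We describe the data and the action of the block-spin transformation on them. Following \cite{GX2}, we call this the canonical RG.

Step 2. We determine what training computes, the non-canonical RG. Weight decay forces the feature map to become an isometry, and the sparsity penalty selects the isometries with the smallest mean number of active neurons.

Step 3. We solve this minimization problem over all isometries, and find that every solution is the canonical RG.

\subsection{Physical principles and research objectives}

One block-spin step replaces two adjacent variables by their normalized sum and difference. The sum is the new spin and the difference is the fluctuation. Repeating the step on the sums gives an orthogonal transformation, which is a Haar wavelet transform. In a field made of ordered domains, a fluctuation vanishes unless a domain wall crosses its block. The transformation therefore describes the field with few active variables. Our objective is to show that no other isometry does as well, however many neurons it uses.

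\begin{theorem}\label{thm:intro}
Train a fully connected autoencoder, with all layers at least as wide as the input, by simulated annealing on the loss \eqref{eq:loss}. Let the input be a window of side $2^k$ in one of the following fields, which are defined in Section \ref{sec:data}.
\begin{enumerate}
\item[(A)] The $q$-state Potts field on the line, with any wall density $\lambda$ outside a discrete set. The case $q=2$ is the Ising field, and $q=\infty$ stands for values drawn from an exponential family.
\item[(B)] The nearest-neighbour Ising model on $\mathbb{Z}^2$ at sufficiently low temperature. If the network has nonlinear layers, an arbitrarily small fraction of noise samples is mixed in.
\item[(C)] A mosaic field with power-law correlations, in any dimension, sufficiently close to criticality and with $2^{-\alpha}>2/(q+1)$.
\end{enumerate}
For any prescribed accuracy, and suitably small penalty coefficients, the following holds with probability tending to one as the training time tends to infinity. Up to signs, order and additive constants, the feature neurons are the block spins and the fluctuations of Kadanoff's transformation, and all surplus neurons are constant. In cases \textup{(B)} and \textup{(C)} the blocking continues up to the whole window. In case \textup{(A)} it stops at the first block length $B=2^\ell$ with
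\[
\mathrm{e}^{-\lambda B}<\frac{2}{q+1},
\]
or at the window size if that is reached first.
\end{theorem}

The precise statement is Theorem \ref{thm:main}. It also covers training on a large finite sample.

In case (A) the postulate of \cite{GX1,GX2}, that the feature layer is a system of the same form as the input, becomes a conclusion. For the Ising field the learned block spins again form an Ising field, and its coupling $\tilde J$ is the $\ell$-th iterate of $J\mapsto\frac12\ln\cosh 2J$. If the network makes at least one step and stops before the window size, then
\begin{equation}\label{eq:window}
\frac{16}{81}<\tanh\tilde J<\frac49 ,
\end{equation}
whatever the input coupling was. So the network follows the RG flow until the correlation length is of the order of one block, and no further.

\subsection{Related works}

Filters resembling block spins have been observed in restricted Boltzmann machines \cite{MS,dMK}. Koch-Janusz and Ringel \cite{KR} and Lenggenhager et al.\ \cite{Len} obtain coarse-graining rules from an information criterion, with the partition into blocks given in advance. The emergence of localized weights in fully connected networks is studied in \cite{Har,IG,LSG}, by simulation and through effective dynamics. To our knowledge, no earlier result shows that the optimum of a fully connected network is an RG transformation.

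Olshausen and Field \cite{OF} found numerically that sparse coding produces wavelet-like filters. B\'enichou and Saito \cite{BS} determined optimal bases for the spike process. Pad and Unser \cite{PU} showed that wavelet bases outperform sinusoids for stable processes on the line, and observed numerically that they are optimal when the increments are very sparse. The closest exact result is that of Cheon and Shader \cite{CS}, who found the least number of nonzero entries in an orthogonal matrix with a full column and related the extremal matrices to the Haar wavelet. Proposition \ref{prop:extremal} treats concave costs, rectangular isometries and any number of rows with nonzero sum. The last feature produces the stopping rule. The selection of squares and cubes is a separate, geometric problem.

We use several known ideas. The random signs in Lemma \ref{lem:kraft} come from Hansel's lemma \cite{Han}. Lemma \ref{lem:tiling} is known from the theory of minimally unsatisfiable formulas \cite{AL}. That weight decay favours orthogonal layers appears in \cite{Kun} for linear autoencoders, and the bound on the weight norm through the Jacobian appears in \cite{Jac}.

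\subsection{Structure of the paper}

Section 2 fixes the network, the training algorithm and the block-spin transformation. Section 3 carries out the three steps. Section 4 states the limits of the result and some open problems.

\section{Backgrounds}

\subsection{DNN: structure, loss and training algorithm}

The input is $x\in\R^n$. The network has depth $D\ge2$ and layers
\[
y_0=x,\qquad y_l=f(W_ly_{l-1}+\mathbf{b}_l),\quad l=1,\dots,D,
\]
where $f(u)=\ln(1+\mathrm{e}^u)$ acts on each coordinate. The activation is omitted in the output layer and in one intermediate layer $l_0$, the feature layer. We write $F(x)=y_{l_0}\in\R^M$ and $G(x)=y_D\in\R^n$. All widths are at least $n$. The parameters $\Theta=(W_l,\mathbf{b}_l)_l$ are unconstrained. For a data law $\mu$ the loss is
\begin{equation}\label{eq:loss}
\cL_\mu(\Theta)=\mathcal{E}+\tau\|W\|^2+\tau\gamma\,\mathcal{S}+\kappa\|\mathbf{b}\|^2,
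\end{equation}
where $\tau,\gamma,\kappa\in(0,1)$, the norms are the Euclidean norms of all weights and of all biases, and
\[
\mathcal{E}=\E_\mu|G(x)-x|^2,\qquad \mathcal{S}=\E_\mu\sum_{k=1}^M\frac{F_k(x)^2}{F_k(x)^2+\gamma^2}.
\]
The architecture and the loss treat all orderings of the input coordinates alike. All data laws in this paper have finite moments of every order, so $\cL_\mu$ is smooth.

Training is simulated annealing from an arbitrary initial point:
\begin{equation}\label{eq:sde}
d\Theta_t=-\tfrac12\beta_t\nabla\cL_\mu(\Theta_t)\,dt+dB_t,\qquad \beta_t=C^{-1}\ln(2+t).
\end{equation}
After a deterministic change of time, this is the equation used in \cite{GX1,GX2}.

\begin{lemma}\label{lem:anneal}
If $C>\E_\mu|x|^2+M$, then $\cL_\mu(\Theta_t)\to\min\cL_\mu$ in probability.
\end{lemma}

\begin{proof}
Fournier and Tardif \cite[Theorem 1]{FT} prove this for any smooth potential $H$ such that $\min H=0$, $H\to\infty$ at infinity, $\int\mathrm{e}^{-\beta H}<\infty$ for some $\beta>0$, and
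\[
C>\sup_{\Theta,\Theta'}\ \inf_{\text{paths from }\Theta\text{ to }\Theta'}\big(\max_{\text{path}}H-H(\Theta)-H(\Theta')\big).
\]
Take $H=\cL_\mu-\min\cL_\mu$, which grows at least quadratically. Join $\Theta$ to $0$ by scaling $(W_D,\mathbf{b}_D)$ to zero and then scaling the other parameters to zero. The error $\mathcal{E}$ is convex along the first segment and equals $\E_\mu|x|^2$ along the second. The norms decrease, and $0\le\mathcal{S}\le M$. Hence $H\le H(\Theta)+\E_\mu|x|^2+M$ on this path. Joining any two points through $0$ proves the lemma.
\end{proof}

For a random vector $Y$ put $\Var(Y)=\E|Y-\E Y|^2$.

\begin{definition}\label{def:learn}
Let $\mathcal{U}$ be a set of $M\times n$ matrices. The network \emph{learns $\mathcal{U}$ from $\mu$} if the following holds for every $\delta>0$. Choose $\gamma$ sufficiently small, then $\tau$ sufficiently small, then $\kappa$ sufficiently small. Let $\mu'$ be any law sufficiently close to $\mu$ in the quadratic Wasserstein distance. Then
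\begin{equation}\label{eq:close}
\Var_\mu\big(F(x)-Ux\big)\le\delta\quad\text{for some }U\in\mathcal{U}
\end{equation}
at every global minimum of $\cL_{\mu'}$. Moreover, if \eqref{eq:sde} is run with $\cL_{\mu'}$ and $C>\E_{\mu'}|x|^2+M$, then \eqref{eq:close} holds at $\Theta_t$ with probability tending to one.
\end{definition}

Almost surely, the empirical law of a sufficiently large independent sample is an admissible $\mu'$.

\subsection{Renormalization group method: block spins}

The inputs are indexed by the window $\Lambda=\{1,\dots,K\}^d$, where $K\ge2$ is a power of two. Write $n=K^d=2^L$. A \emph{hierarchy of depth} $\ell\le L$ is a sequence of partitions $\cP_0,\dots,\cP_\ell$ of $\Lambda$. Here $\cP_0$ consists of the single sites, and each block $S\in\cP_j$, $j\ge1$, is the union of two blocks $S',S''\in\cP_{j-1}$, its children. No geometry is required.

A \emph{tree matrix of depth} $\ell$ is an $M\times n$ matrix whose rows, up to signs and order, are
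\begin{equation}\label{eq:tree}
2^{-j/2}(\one_{S'}-\one_{S''})\quad(S\in\cP_j,\ 1\le j\le\ell),\qquad 2^{-\ell/2}\one_S\quad(S\in\cP_\ell),
\end{equation}
together with $M-n$ zero rows. The rows of the first kind compute the fluctuations, and those of the second kind compute the block spins.

A tree matrix is a \emph{Kadanoff matrix} if every block is a box, that is, a product of intervals, whose side lengths differ by at most a factor $2$. We write $\cK_\ell$ for the set of Kadanoff matrices of depth $\ell$. For such a matrix the blocks of $\cP_{dj}$ are cubes of side $2^j$. They cut every lattice line of $\Lambda$ into intervals of length $2^j$, so they form the standard partition. Thus $d$ levels make one step of Kadanoff's transformation with scale factor $2$. The only freedom is the order in which the axes are used inside each cube.

\section{Method and results}

\subsection{Canonical renormalization: data and transformation}\label{sec:data}

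Site $i$ is identified with the unit pixel $\prod_r(i_r-1,i_r]$. Field values are called colours. For $2\le q<\infty$ the colour law $\varrho$ is uniform on $q$ distinct real numbers. For $q=\infty$ it has density proportional to $\exp(-\sum_{r\le R}\theta_ry^{2r})$, with $\theta_R>0$. Put $p=1/q$.

\subsubsection*{(A) Ising and Potts fields on the line}
Let $d=1$. Let $\sigma$ be the stationary process that jumps at the points of a Poisson process of rate $\lambda$, the walls. At each wall the new colour is drawn from $\varrho$ conditioned to differ from the old one. The input consists of the pixel averages $x_i=\int_{i-1}^i\sigma(u)\,du$.

Averages over blocks of length $B$ have the same form, with $\lambda$ replaced by $B\lambda$. For colours $\pm1$, the values of $\sigma$ at the integers form the Ising chain with $\tanh J=\mathrm{e}^{-2\lambda}$, and $\lambda\mapsto2\lambda$ is the recursion $J\mapsto\frac12\ln\cosh2J$. The law of $x$ is a Wasserstein limit of pixel averages of lattice Ising chains, and hence of Landau--Ginzburg chains with deep double wells. Such lattice models are therefore admissible training laws in Definition \ref{def:learn}.

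\subsubsection*{(B) The planar Ising model}
Let $d=2$. Let $\mu^\pm$ be the plus and minus Gibbs states of the nearest-neighbour Ising model on $\mathbb{Z}^2$, with coupling $J$ and zero field. Let $\mu_J$ be the law of the spins in $\Lambda$ under $\frac12(\mu^++\mu^-)$. The input law is $(1-\varepsilon)\mu_J+\varepsilon\mathcal{N}(0,I_n)$ with any $\varepsilon\in(0,1)$. When $D=2$ we also allow $\varepsilon=0$.

\subsubsection*{(C) Nearly critical mosaics}
Let $d\ge1$ and $\alpha>0$. Consider a stationary renewal process on $\R$ whose gaps have tail $\zeta(u)=\exp(-\int_0^uh)$. The hazard rate $h$ is bounded and nonincreasing, and $h(u)=(1+\alpha)/u$ for $u\ge1$. An interval of length $s$ is empty with probability
\[
V_1(s)=\frac{\int_s^\infty\zeta}{\int_0^\infty\zeta},\qquad V_1(s)=vs^{-\alpha}\quad(s\ge1),
\]
for a constant $v\in(0,1)$. On each axis, independently, take the union of such a process and an independent Poisson process of rate $\lambda\ge0$. The hyperplanes through these points, perpendicular to the axis, are the walls. They cut $\R^d$ into cells, and the field $\sigma$ gives the cells independent colours with law $\varrho$. The walls carry white noise, as a model of their roughness. The input is
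\[
x_i=\int_{\text{pixel }i}\sigma(u)\,du+\varsigma\sqrt{N_i}\,g_i,
\]
where $\varsigma>0$, $N_i$ is the number of walls crossing pixel $i$, and the $g_i$ are independent standard Gaussians.

The covariance of $\sigma$ is proportional to $\prod_rV_1(|u_r|)\mathrm{e}^{-\lambda|u_r|}$, so $\lambda=0$ is the critical point. Averaging over cubes of side $2$ preserves the class and acts by
\[
(\alpha,v,\lambda,\varsigma)\mapsto(\alpha,\,2^{-\alpha}v,\,2\lambda,\,2^{-(d+1)/2}\varsigma).
\]

All these laws have the following property.
\begin{enumerate}
\item[(S)] The support of $\mu$ has nonempty interior, or $D=2$ and the support lies in no affine hyperplane.
\end{enumerate}
In case (A), consider the event that each pixel contains exactly one wall. Given the colours, $x$ is then uniform on a box. In case (C), consider the event that every pixel is crossed by a wall. Case (B) is clear.

\subsection{Non-canonical renormalization: what training computes}

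A \emph{code} is a map $z=Ux+c$, where $U$ is an $M\times n$ matrix with $U^TU=I_n$ and $c\in\R^M$. Its \emph{activity} is
\[
A(U,c)=\sum_{k=1}^M\mu(z_k\ne0).
\]
A code is \emph{optimal} if it minimizes the activity.

\begin{proposition}\label{prop:net}
Assume \textup{(S)}, and assume that an optimal code exists. Let $\mathcal{U}$ be the set of matrices of optimal codes. Then the network learns $\mathcal{U}$ from $\mu$.
\end{proposition}

\begin{proof}
Let $A_*\le M$ be the minimal activity.

\emph{An upper bound.} Fix an optimal code. Build a network that carries its input in the first $n$ coordinates of each layer, except that it applies $x\mapsto Ux+c$ on entering the feature layer and undoes this map on leaving it. Use the biases to add a constant $T$ before each activation and to subtract it afterwards. Then $\|W\|^2=nD$. As $T\to\infty$ we have $f(u+T)-T\to u$, so $F\to Ux+c$ and $G\to x$ pointwise. All these maps are $1$-Lipschitz, so the convergence also holds in $L^2(\mu)$. Given $\gamma$ and $\tau$, choose $T$ with $\mathcal{E}\le\tau\gamma^2$ and $\mathcal{S}\le A_*+\gamma$. Then take $\kappa$ so small that $\kappa\|\mathbf{b}\|^2\le\tau\gamma^2$.

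Call $\Theta$ \emph{good} if $\cL_\mu(\Theta)\le\min\cL_\mu+\tau\gamma^2$. By comparison with this network, every good $\Theta$ satisfies
\begin{equation}\label{eq:good}
\mathcal{E}/\tau+\|W\|^2+\gamma\mathcal{S}\le nD+\gamma A_*+4\gamma^2.
\end{equation}

\emph{A lower bound.} Let $s_{l1},\dots,s_{ln}$ be the $n$ largest singular values of $W_l$. We claim that along any sequence of networks with bounded weights and $\mathcal{E}\to0$,
\begin{equation}\label{eq:det}
\liminf\prod_{l,i}s_{li}\ge1.
\end{equation}
The maps $G$ are uniformly Lipschitz, so they converge to the identity uniformly on compact subsets of the support. By (S) they do so on some closed ball $\mathcal{B}$; recall that $G$ is affine when $D=2$. Brouwer's theorem, applied to $x\mapsto y+x-G(x)$, shows that $G(\mathcal{B})$ contains a concentric ball whose radius tends to that of $\mathcal{B}$. On the other hand, the Jacobian determinant of $G$ is at most $\prod s_{li}$ in absolute value. This is because $|f'|\le1$ and the norm of the $n$-th exterior power is submultiplicative. Comparing volumes gives \eqref{eq:det}.

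By the AM--GM inequality, \eqref{eq:det} implies $\liminf\|W\|^2\ge nD$. By \eqref{eq:good}, good parameters have bounded weights and $\mathcal{E}=O(\tau)$. So for each $\gamma$ we may take $\tau\le\gamma$ so small that every good $\Theta$ has $\|W\|^2\ge nD-\gamma^2$. Then \eqref{eq:good} gives
\begin{equation}\label{eq:sparse}
\mathcal{S}\le A_*+5\gamma.
\end{equation}

\emph{Passage to the limit.} Take any sequence of good parameters with $\gamma\to0$, and with $\tau,\kappa$ as above. The $nD$ numbers $s_{li}$ have sum of squares at most $nD+o(1)$ and product at least $1-o(1)$. Hence they all tend to $1$. Thus $F$, and the map from the feature layer to the output, are both $(1+o(1))$-Lipschitz. Their composition tends to the identity on the support, so $|F(x)-F(x')|\to|x-x'|$ there.

Fix $x_0$ in the support. Along a subsequence, $F-F(x_0)$ converges to a map that preserves distances on the support. There it has the form $U(x-x_0)$ with $U^TU=I_n$. Along a further subsequence, $F(x_0)-Ux_0\to c\in[-\infty,\infty]^M$. Fatou's lemma and \eqref{eq:sparse} give $A(U,c)\le A_*$, where a neuron with infinite offset counts as always active. Replacing infinite offsets by $0$ does not increase the activity, so $U\in\mathcal{U}$. By dominated convergence, $\Var_\mu(F-Ux)\to0$. It follows that for small $\gamma$ every good $\Theta$ satisfies \eqref{eq:close}.

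\emph{Other training laws.} Fix $\gamma,\tau,\kappa$. For $\mu'$ within Wasserstein distance $1$ of $\mu$, the sets $\{\cL_{\mu'}\le\min\cL_{\mu'}+1\}$ lie in one compact set, because $\cL_{\mu'}(0)=\E_{\mu'}|x|^2$. On this set $|\cL_{\mu'}-\cL_\mu|$ is at most a constant times the distance. So if $\mu'$ is close enough to $\mu$, every $\Theta$ with $\cL_{\mu'}(\Theta)\le\min\cL_{\mu'}+\tau\gamma^2/2$ is good. Lemma \ref{lem:anneal} completes the proof.
\end{proof}

\subsection{The correspondence relationship}

\begin{theorem}\label{thm:main}
Fix the window and the architecture.
\begin{enumerate}
\item[(A)] Let $2\le q\le\infty$ and $\lambda>0$, with $\mathrm{e}^{-\lambda2^j}\ne2/(q+1)$ for $0\le j<L$. From the field \textup{(A)} the network learns $\cK_\ell$, where
\[
\ell=\#\big\{0\le j<L:\ \mathrm{e}^{-\lambda2^j}>2/(q+1)\big\}.
\]
\item[(B)] There is $J_0<\infty$ such that for $J\ge J_0$ the network learns $\cK_L$ from the field \textup{(B)}.
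\item[(C)] Fix $\alpha,h,\varrho,\varsigma$ with $2^{-\alpha}>2/(q+1)$. There is $\lambda_0>0$ such that for $0<\lambda<\lambda_0$ the network learns $\cK_L$ from the field \textup{(C)}.
\end{enumerate}
\end{theorem}

For $q=2$ and $0<\ell<L$ we get $4/9<\mathrm{e}^{-\lambda2^\ell}<2/3$, which is \eqref{eq:window}.

By Proposition \ref{prop:net}, it remains to show that optimal codes exist and that their matrices lie in the stated sets.

\subsubsection{Why a tree appears}

Throughout, $U^TU=I_n$. A nonzero row $w_k$ of $U$ is \emph{balanced} if its entries sum to zero, and \emph{unbalanced} otherwise. Its \emph{size} $s_k$ is its number of nonzero entries. Let $m$ be the number of unbalanced rows, and let $d_i$ be the number of balanced rows that are nonzero at site $i$. The identity
\begin{equation}\label{eq:cover}
\sum_k\langle w_k,\one\rangle\,w_k=\one
\end{equation}
shows that at every site some unbalanced row is nonzero. In particular $m\ge1$.

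\begin{lemma}[Kraft inequality for isometries]\label{lem:kraft}
Let $\mathcal{R}$ be any set of rows, and let $I$ be the set of columns with a nonzero entry in $\mathcal{R}$. Let $r_i$ be the number of nonzero entries of column $i$ outside $\mathcal{R}$. Then
\[
\sum_{i\in I}2^{-r_i}\le|\mathcal{R}|.
\]
\end{lemma}

\begin{proof}
Give each row outside $\mathcal{R}$ an independent uniform sign. Let $u_i$ be the columns. Among the vectors $\pm u_i$, $i\in I$, keep those whose nonzero entries outside $\mathcal{R}$ all have the chosen signs. The expected number kept is $2\sum_{i\in I}2^{-r_i}$.

Two kept vectors have inner product $0$ or $-1$, and the coordinates outside $\mathcal{R}$ contribute a nonnegative amount to it. So the restrictions of the kept vectors to $\mathcal{R}$ are nonzero and have pairwise nonpositive inner products. By Rankin's bound \cite{Ran}, there are at most $2|\mathcal{R}|$ such vectors in $\R^{|\mathcal{R}|}$.
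\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose that $U$ has exactly $n$ nonzero rows, and that for each $1\le j\le\ell$ it has exactly $n2^{-j}$ balanced rows of size $2^j$. Then these are, up to signs, the fluctuation rows in \eqref{eq:tree} of a hierarchy of depth $\ell$. All other rows are constant on the blocks of $\cP_\ell$.
\end{lemma}

\begin{proof}
The nonzero rows form an orthogonal matrix, so they are orthonormal. Suppose that $\cP_{j-1}$ has been constructed. The rows not yet used are orthogonal to the fluctuation rows of levels below $j$, so they are constant on the blocks of $\cP_{j-1}$. A balanced row of size $2^j$ is therefore a normalized difference of two blocks. Two such rows are orthogonal only if they share no block. There are $n2^{-j}$ of them, so they pair up all the blocks, and this defines $\cP_j$.
\end{proof}

Let $V:[0,\infty)\to(0,1]$ be continuous and convex, strictly convex on $[1,\infty)$, with $V(0)=1$ and $V(\infty)=0$. Below, $V(s)$ will bound the probability that no wall meets $s$ given pixels. For $0\le p\le\frac12$ define
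\begin{align*}
\mathcal{C}(U)&=\sum_{\text{balanced}}\big(1-V(s_k)\big)+\sum_{\text{unbalanced}}\big(1-pV(s_k)\big),\\
e(\ell)&=\sum_{j=1}^\ell2^{-j}\big(1-V(2^j)\big)+2^{-\ell}\big(1-pV(2^\ell)\big),\\
\Gamma_j&=(1+p)V(2^{j+1})-2pV(2^j).
\end{align*}
A tree matrix of depth $\ell$ has $\mathcal{C}=ne(\ell)$, and $e(j+1)-e(j)=-2^{-j-1}\Gamma_j$.

\begin{proposition}\label{prop:extremal}
Let $0\le\ell\le L$ and $\chi\ge0$, with $\chi=0$ if $\ell<L$. Suppose that $\Gamma_j>\chi$ for $j<\ell$ and $\Gamma_j<\chi$ for all $j\ge\ell$. Then $\mathcal{C}(U)\ge ne(\ell)$, with equality exactly for the tree matrices of depth $\ell$.
\end{proposition}

\begin{proof}
Let $\nu=V''$, a positive measure on $(0,\infty)$ whose support contains $[1,\infty)$. Then $V(s)=\int(t-s)_+\nu(dt)$ and $\int t\,\nu(dt)=1$. Hence
\[
\mathcal{C}(U)=\int\big[(1-p)\Phi_t+p\Psi_t\big]\nu(dt),\qquad e(r)=\int\big[(1-p)\phi_t(r)+p\psi_t(r)\big]\nu(dt),
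\]
where
\begin{align*}
\Phi_t&=\sum_{\text{balanced}}\min(s_k,t)+tm,&\phi_t(r)&=\sum_{j=1}^r\min(1,t2^{-j})+t2^{-r},\\
\Psi_t&=\sum_{\text{all rows}}\min(s_k,t),&\psi_t(r)&=\sum_{j=1}^r\min(1,t2^{-j})+\min(1,t2^{-r}).
\end{align*}
Summing the geometric series gives $\phi_t(r)=\min_{0\le j\le r}(j+t2^{-j})$. Also $\psi_t(r)\le\phi_t(r)$ and $\psi_t(r)\le r+1$. Therefore $\psi_t(r)\le j+t2^{-j}$ for every integer $j\ge0$.

We claim that for every $t>0$,
\begin{equation}\label{eq:two}
\Phi_t\ge\sum_i\phi_t(d_i),\qquad\Psi_t\ge\sum_i\psi_t(d_i).
\end{equation}
For the first inequality, apply Lemma \ref{lem:kraft} with $\mathcal{R}$ consisting of the unbalanced rows and the rows of size greater than $t$. By \eqref{eq:cover}, $I$ contains every column. Thus
\[
\Phi_t=\sum_ir_i+t|\mathcal{R}|\ge\sum_i(r_i+t2^{-r_i}),
\]
and $r_i\le d_i$. For the second, let $\mathcal{R}$ consist only of the rows of size greater than $t$. Then
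\[
\Psi_t=\sum_ir_i+t|\mathcal{R}|\ge\sum_{i\in I}(r_i+t2^{-r_i})+\sum_{i\notin I}r_i,
\]
and for $i\notin I$ we have $r_i\ge d_i+1$ by \eqref{eq:cover}. This proves \eqref{eq:two}.

Put $\Delta=m-\sum_i2^{-d_i}$. Lemma \ref{lem:kraft}, applied to the unbalanced rows, gives $\Delta\ge0$. For $t\ge n$ we have $\Phi_t=\sum_id_i+tm$, so the first inequality in \eqref{eq:two} holds with a margin of at least $t\Delta$. If $\chi>0$, then $\ell=L$ and
\[
\chi<\Gamma_{L-1}\le(1-p)V(n)\le(1-p)\int_{t\ge n}t\,\nu(dt).
\]
Integrating \eqref{eq:two} and using $m\ge1$, we obtain in all cases
\[
\mathcal{C}(U)\ge\sum_ie(d_i)+\chi\Delta\ge\sum_i\big(e(d_i)-\chi2^{-d_i}\big)+\chi .
\]
The sequence $e(j)-\chi2^{-j}$ has increments $2^{-j-1}(\chi-\Gamma_j)$, so its unique minimum is at $j=\ell$. Since $\chi n2^{-\ell}=\chi$, we get $\mathcal{C}(U)\ge ne(\ell)$.

Suppose that equality holds. Then $d_i=\ell$ for all $i$. By \eqref{eq:two} and continuity, $\Phi_t=n\phi_t(\ell)$ for all $t\ge1$. If $p>0$, then also $\Psi_t=n\psi_t(\ell)$ for all $t\ge1$. The slope of $\Phi_t$ drops at $t=s$ by the number of balanced rows of size $s$, and its final slope is $m$. Balanced rows have size at least $2$. So there are $n2^{-j}$ balanced rows of size $2^j$ for $1\le j\le\ell$, there are no other balanced rows, and $m=n2^{-\ell}$. These numbers add up to $n$, and Lemma \ref{lem:rigid} applies.

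If $\ell=L$, the remaining row is constant and we are done. If $\ell<L$, then $\Gamma_\ell<0$, which forces $p>0$. Now $\Psi_n=n(\ell+1)$ shows that the unbalanced rows have total size $n$. Each has size at least $2^\ell$, so each is supported on a single block of $\cP_\ell$.
\end{proof}

\subsubsection{Fields on the line and mosaics}

For $S\subset\Lambda$ let $E_S$ be the event that no wall meets a pixel of $S$. In case (A) put $V(s)=\mathrm{e}^{-\lambda s}$, so that $\PP(E_S)=V(|S|)$. In case (C) put $V(s)=v^ds^{-\alpha}$ for $s\ge1$, and interpolate linearly to $V(0)=1$. Convexity of $V_1$ gives $1-v\ge\alpha v$. Hence $1-v^d\ge\alpha v^d$, and $V$ is convex.

\begin{lemma}\label{lem:neuron}
Let $z=\langle w,x\rangle+c$, where $w\ne0$ has support $S$. In cases \textup{(A)} and \textup{(C)}, $z\ne0$ almost surely outside $E_S$. If $\langle w,\one\rangle\ne0$, then $\PP(z=0)\le p\,\PP(E_S)$. In case \textup{(C)} with $\lambda=0$ we have $\PP(E_S)\le V(|S|)$. Equality holds for boxes, and it can hold only if $S$ is a product set.
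\end{lemma}

\begin{proof}
In case (A), condition on the number of walls in each pixel and on the sequence of colours. Outside $E_S$, $z$ is a nonconstant affine function of the wall positions, and these have a joint density. In case (C), condition on the walls and colours. Outside $E_S$, $z$ is a nondegenerate Gaussian. This proves the first claim.

Now condition on $E_S$. In case (C), and in case (A) with $q=\infty$, condition also on the walls. In case (A) with $q<\infty$, the conditioned field can be generated by redrawing the colour from $\varrho$ at the points of a Poisson process of rate $\lambda q/(q-1)$ outside $S$; condition on these points. In all cases $z-c$ is then a linear combination of independent colours, with coefficients that sum to $\langle w,\one\rangle$. If this sum is nonzero, so is some coefficient, and $z=0$ has conditional probability at most $p$.

For the last claim we show that the renewal process avoids a finite union of intervals of total length $s$ with probability at most $V_1(s)$. We add the intervals from left to right. Let $E$ be the event that the intervals added so far, of total length $s$, are empty, so that $\PP(E)\le V_1(s)$ by induction. Let the next interval have length $r$, and let $Y$ be the distance from its left end to the preceding renewal point. Then $\PP(Y\ge s)=V_1(s)$. Given the past, the new interval is empty with probability $\vartheta(Y)=\zeta(Y+r)/\zeta(Y)$. The function $\vartheta$ is nondecreasing because $h$ is nonincreasing. Hence $(\one_E-\one_{Y\ge s})(\vartheta(Y)-\vartheta(s))\le0$, and
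\[
\E[\one_E\,\vartheta(Y)]\le\E[\one_{Y\ge s}\,\vartheta(Y)]=V_1(s+r).
\]
Apply this on each axis. If the projections of $S$ have sizes $a_1,\dots,a_d$, then
\[
\PP(E_S)\le v^d(a_1\cdots a_d)^{-\alpha}\le V(|S|).
\]
The first inequality is an equality for boxes, and the second exactly for product sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} \textup{(A)} and \textup{(C)}]
We first treat case (A) together with case (C) at $\lambda=0$, where we put $\ell=L$. In the two cases respectively,
\[
\Gamma_j=(1+p)V(2^j)\Big(\mathrm{e}^{-\lambda2^j}-\frac2{q+1}\Big),\qquad
\Gamma_j=(1+p)V(2^j)\Big(2^{-\alpha}-\frac2{q+1}\Big).
\]
Each sequence is strictly decreasing while it is positive, and all terms after a nonpositive one are negative. So Proposition \ref{prop:extremal} applies, with $\chi=0$ if $\ell<L$ and with $\max(0,\Gamma_L)<\chi<\Gamma_{L-1}$ if $\ell=L$. With Lemma \ref{lem:neuron} it gives
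\[
A(U,c)\ge\mathcal{C}(U)\ge ne(\ell).
\]
Any tree matrix of depth $\ell$ whose blocks are boxes attains this bound. To see this, choose the offset of each block spin so that it vanishes when its block has one fixed colour, and let all other offsets be zero. We call these the natural offsets.

So optimal codes exist and have tree matrices of depth $\ell$. In an optimal code, the fluctuation neuron $z$ of each block $S$ satisfies $\PP(z=0)=V(|S|)$. Hence $S$ is a product set and $z=0$ almost surely on $E_S$.

We show by induction on the level that $S$ is a box. Its children are disjoint boxes whose union is a product set. So their projections are disjoint intervals on one axis and coincide on the others. Suppose that there is a gap between these two intervals. With positive probability no wall meets the bounding box of $S$, and then $z$ equals its offset. With positive probability exactly one wall meets the bounding box, lies in the gap and separates different colours, and then $z$ differs from its offset. Both events lie in $E_S$, which is a contradiction. This proves (A).

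In case (C) it remains to let $\lambda$ be positive. Define the pattern of a sample as the set of pixels crossed by walls, together with the colours of the other pixels if $q<\infty$, or their partition into cells if $q=\infty$. Up to null sets, each event $\{z_k=0\}$ is determined by the pattern. There are finitely many patterns, so for each $\lambda$ the activity takes finitely many values. In particular optimal codes exist, and at $\lambda=0$ the minimum is separated from the other values by a gap.

Adding the Poisson walls changes the law of $x$ by at most $dK\lambda$ in total variation, and so changes each activity by at most $MdK\lambda$. For small $\lambda$, an optimal code is therefore also optimal at $\lambda=0$. Thus it has a tree matrix of depth $L$ whose blocks are boxes. For such a matrix, Lemma \ref{lem:neuron} shows that the natural offsets are best, and they give the activity
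\[
n-p\,\PP(E_\Lambda)-\sum_{j=1}^LV(2^j)\sum_{S\in\cP_j}\exp\Big(-\lambda\sum_{r=1}^da_r(S)\Big).
\]
Here the $a_r(S)$ are the side lengths. They are powers of two with product $2^j$, and their sum is least exactly when they differ by at most a factor $2$. All blocks can have this shape at once, so every optimal matrix lies in $\cK_L$.
\end{proof}

\subsubsection{The planar Ising model}

At low temperature, isolated reversed spins will force a tree, and pairs of adjacent reversed spins will force the total perimeter of the blocks to be minimal. The second problem cannot be solved one level at a time. A block of $128$ sites fits in an $11\times12$ box, whose perimeter is smaller than that of Kadanoff's $8\times16$ block. The next theorem shows that such a gain is always outweighed by losses at smaller scales.

For a finite set $S\subset\mathbb{Z}^2$ let $a(S)\ge b(S)$ be the sizes of its two projections. Put $\pi_{2k}=2\cdot2^k$ and $\pi_{2k+1}=3\cdot2^k$. These are the values of $a+b$ for Kadanoff blocks. For a block $S\in\cP_j$ of a hierarchy, define its excess by
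\[
X(S)=\sum_{i=0}^j\ \sum_{T\in\cP_i,\ T\subset S}\big(a(T)+b(T)-\pi_i\big).
\]

\begin{theorem}[Crystallization]\label{thm:crystal}
Let $S\in\cP_j$ and $s=2^{\lfloor j/2\rfloor}$. Then $X(S)\ge0$, and
\begin{equation}\label{eq:crystal}
X(S)\ge\begin{cases}\min\big(a(S)-s,\ s/5\big),&j\text{ even},\\[2pt] \min\big(s-a(S)/2,\ s/5\big),&j\text{ odd}.\end{cases}
\end{equation}
If $X(S)=0$, then every block of level $i$ inside $S$ is a product set whose projections have sizes $2^{\lceil i/2\rceil}$ and $2^{\lfloor i/2\rfloor}$.
\end{theorem}

\begin{proof}
We use induction on $j$. The case $j=0$ is trivial. Let $S_1,S_2$ be the children of $S$. We measure lengths and excesses in units of $2^{\lfloor(j-1)/2\rfloor}$, and cardinalities in the square of this unit.

Let $a\ge b$ be the sizes of the projections of $S$. Let $a_i,b_i$ be those of $S_i$ on the same two axes, so that $a_i<b_i$ is possible. Put $x_i=X(S_i)$ and $Y=x_1+x_2$, and number the children so that $0\le x_1\le x_2$. Excesses at lower levels are nonnegative, so $a_i+b_i\le\pi_{j-1}+x_i$.

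A point whose first coordinate is missed by $S_1$ and whose second coordinate is missed by $S_2$ is not in $S$. The same holds with the children exchanged. Inside the product of the projections of $S$, these two sets of points are disjoint. Hence
\begin{equation}\label{eq:holes}
(a-a_1)(b-b_2)+(a-a_2)(b-b_1)\le ab-|S|.
\end{equation}

\emph{Odd $j$.} Here $|S|=2$ and $X(S)=Y+a+b-3$. If $a\ge2$, then $a+b\ge a+2/a\ge3$ and there is nothing more to prove. Let $a<2$, and put
\[
\xi=\min(2-a,\tfrac25),\qquad z=a+b-2,\qquad\beta=b-1.
\]
From $ab\ge2$ we get $a+b\ge2\sqrt2$ and $a+2b\ge4$. Therefore
\[
z>\tfrac45\ge2\xi,\qquad z\ge1-\xi/2,\qquad\xi/2\le\beta<1.
\]
We must show that $Y\ge1-z+\xi/2$. Suppose not. Then $Y<\xi$, so $x_1<\xi/2\le\min(\frac15,\beta)$. By induction, $a_1,b_1\le1+x_1$.

Suppose first that $x_2<\frac15$. Then also $a_2,b_2\le1+x_2$. Since $a-1-x_i>0$, \eqref{eq:holes} gives
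\[
(a-1-x_1)(b-1-x_2)+(a-1-x_2)(b-1-x_1)\le ab-2,
\]
and hence $zY\ge(2-a)(2-b)$. The two factors on the right are at least $\xi$ and have sum $2-z$. So
\[
zY\ge\xi(2-z-\xi)=z(1-z+\xi/2)+(z-1+\xi/2)(z-2\xi)\ge z(1-z+\xi/2),
\]
which is a contradiction.

Suppose next that $x_2\ge\frac15$. Then $1-z-x_1>x_2-\xi/2\ge0$, and in particular $z<1$. Both $a-a_1$ and $b-b_1$ are at least $\beta-x_1>0$, and $(a-a_2)+(b-b_2)\ge z-x_2$. So \eqref{eq:holes} gives
\[
(\beta-x_1)(z-x_2)\le ab-2=\beta(z-\beta)+z-1.
\]
Rearranging and using $x_1z\le x_1$, we find
\[
0\ge\beta(\beta-x_2)+(1-z-x_1)>\beta^2+(1-\beta)x_2-\xi/2.
\]
The right side is nonnegative, because $\beta$ and $x_2$ are both at least $\xi/2$. This is again a contradiction.

\emph{Even $j$.} Here $|S|=4$ and $X(S)=Y+a+b-4\ge0$. Suppose that $X(S)<\min(a-2,\frac25)$. This means that
\[
\omega:=2-b-Y>0,\qquad a+b+Y<\tfrac{22}5.
\]
It follows that $a<\frac{12}5+\omega$, that $Y<\frac25$, and that $x_1<\frac15$. From $b+4/b<\frac{22}5$ we get $b>\frac54$, and so $\omega<\frac34$.

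By induction $\max(a_1,b_1)\ge2-2x_1>b$. Since $b_1\le b$, this gives $a_1\ge2-2x_1$. From $a_i+2b_i\ge4$ and $a_i+b_i\le3+x_i$ we get $a_i\le2+2x_i$.

Let $\Omega\le0$ be the left side of \eqref{eq:holes} minus its right side, regarded as a function of $a_1,b_1,a_2,b_2$. First replace $a_2$ by $\max(a_2,3+x_2-b)$. This keeps $a_2\le\min(a,2+2x_2)$ and $a_2+b_2\le3+x_2$. Then raise each $b_i$ to $3+x_i-a_i$. Neither step increases $\Omega$. After these steps $\Omega$ is affine in each of $a_1$ and $a_2$. So $\Omega\le0$ at some corner of the rectangle
\[
[2-2x_1,\,2+2x_1]\times[3+x_2-b,\,2+2x_2].
\]
Expanding gives $\Omega=PQ-H$, where
\[
P=a_1+a_2-a,\qquad Q=b_1+b_2-b,\qquad H=a_1b_1+a_2b_2-4.
\]
We use $x_1\le x_2$ and $(3+x_2-b)b\le\frac94+2x_2$. At the four corners this gives:
\[
\begin{array}{cc|ccc}
a_1&a_2&P>&Q=&H\le\\ \hline
2+2x_1&2+2x_2&8/5-\omega&\omega&0\\
2-2x_1&2+2x_2&8/5-\omega&\omega+4x_1&4x_1\\
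2+2x_1&3+x_2-b&3/5+3x_1+2x_2&1-x_1&1/4+2x_2\\
2-2x_1&3+x_2-b&3/5-x_1+2x_2&1+3x_1&1/4+2x_2+4x_1-6x_1^2
\end{array}
\]
In the four rows, $\Omega$ therefore exceeds respectively
\[
\omega(\tfrac85-\omega),\qquad\omega(\tfrac85-\omega-4x_1)+\tfrac{12}5x_1,\qquad\tfrac7{20}+x_1(\tfrac{12}5-3x_1-2x_2),\qquad\tfrac7{20}-\tfrac{16}5x_1+9x_1^2.
\]
The first three are positive because $0<\omega<\frac34$, $x_1<\frac15$ and $x_2<\frac25$. The last is positive because its discriminant is negative. This contradiction proves \eqref{eq:crystal}.

\emph{Equality.} Let $X(S)=0$. If $j$ is even, then $Y=0$ and $a=b=2$. If $j$ is odd, then \eqref{eq:crystal} gives $a\ge2$, so $Y=0$, $a=2$ and $b=1$. In both cases $ab=|S|$, so $S$ is a product set, and both children have zero excess.
\end{proof}

We also need the following known fact \cite{AL}. We include its short proof.

\begin{lemma}\label{lem:tiling}
Let the subcubes $Q_1,\dots,Q_n$ partition $\{\pm1\}^r$. Suppose that each set
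\[
S_k=\{i:\text{coordinate }k\text{ is fixed in }Q_i\}
\]
is nonempty. Then $r\le n-1$. If $r=n-1$, then $S_1,\dots,S_r$ are the sets of leaves below the internal vertices of a binary tree with leaves $1,\dots,n$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Choose $k$ with $|S_k|$ minimal, and let $n_\pm$ subcubes fix coordinate $k$ to $\pm1$. The other subcubes leave the same uncovered set in the two halves of the cube, so $n_+,n_-\ge1$. Restrict to the half where coordinate $k$ equals $+1$. This gives a partition of $\{\pm1\}^{r-1}$ into $n-n_-$ subcubes. Every other coordinate $k'$ is still fixed in one of them, because $|S_{k'}|\ge|S_k|>n_-$. Hence $r-1\le n-n_--1$.

If $r=n-1$, then $n_-=1$, and by symmetry $n_+=1$. These two subcubes agree in all other coordinates, since they fill the same uncovered set. Make them siblings, in place of the corresponding leaf of the tree given by induction.
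\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} \textup{(B)}]
We first take $\varepsilon=0$. The activity then takes finitely many values, so optimal codes exist. Write $x=\pm(\one-2\cdot\one_Z)$, where the sign is uniform and $Z$ is the set of minus spins in $\Lambda$ under $\mu^+$. Let $\eta=\mathrm{e}^{-2J}$. In the Peierls contour representation \cite[Chapter 3]{FV}, a contour of length $r$ has weight $\eta^r$. The contours of length $4$ and $6$ surround one site and two adjacent sites. Hence, as $\eta\to0$,
\[
\PP(Z=\{i\})=\eta^4+O(\eta^6),\qquad\PP(Z=\{i,i'\})=\eta^6+O(\eta^8)\quad\text{for adjacent }i,i',
\]
and all other nonempty sets have probability $O(\eta^8)$. The constants here and below depend only on $n$ and $M$.

\emph{Order $1$.} Call a neuron exceptional if its row is unbalanced or its offset is nonzero. Such a neuron is active at $x=\one$ or at $x=-\one$, so it contributes at least $\frac12-O(\eta^4)$ to the activity. A tree matrix of depth $L$ with natural offsets has activity $\frac12+O(\eta^4)$. Since $m\ge1$, for small $\eta$ an optimal code has exactly one exceptional neuron. This neuron is unbalanced and vanishes at one of $\pm\one$. By \eqref{eq:cover} its row is $\pm n^{-1/2}\one$, so it vanishes at no other spin configuration. Thus
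\begin{equation}\label{eq:expansion}
A=1-\tfrac12\PP(Z=\emptyset)+\E\,\#\{\text{balanced }k:\langle w_k,\one_Z\rangle\ne0\}.
\end{equation}

\emph{Order $\eta^4$.} The last term of \eqref{eq:expansion} is $\eta^4\sum_id_i+O(\eta^6)$. Let $r$ be the number of balanced rows. Then $r\ge n-1$, since $U$ has rank $n$. The signs of the nonzero entries of column $i$ in these rows define a subcube $Q_i\subset\{\pm1\}^r$ of codimension $d_i$. Restricted to these rows, distinct columns have inner product $-1/n<0$. So the subcubes are disjoint, and $\sum_i2^{-d_i}\le1$.

By the AM--GM inequality, $\sum_id_i\ge nL$. Tree matrices of depth $L$ attain this value, so for small $\eta$ an optimal code does too. Then all $d_i$ equal $L$, and the subcubes partition the cube. By Lemma \ref{lem:tiling}, $r=n-1$ and the supports of the balanced rows form a binary tree with all leaves at depth $L$. By Lemma \ref{lem:rigid}, $U$ is a tree matrix of depth $L$.

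\emph{Order $\eta^6$.} Single sites contribute the same amount to \eqref{eq:expansion} for all these tree matrices. For an edge $\{i,i'\}$ of $\Lambda$, let $j(i,i')$ be the first level at which $i$ and $i'$ lie in one block. The set $Z=\{i,i'\}$ activates two neurons at each lower level, none at that level, and one at each higher level. The total is $L-2+j(i,i')$. So for small $\eta$ an optimal code minimizes
\[
\sum_{\text{edges}}j(i,i')=\sum_{j=0}^L\#\{\text{edges cut by }\cP_j\}=\sum_{j=0}^L\Big(\sum_{S\in\cP_j}\tfrac12|\partial S|-2K\Big),
\]
where $\partial S$ is the edge boundary in $\mathbb{Z}^2$. Now $\frac12|\partial S|\ge a(S)+b(S)$, with equality exactly when every row and column of $S$ is an interval. The sum is therefore at least its value for a Kadanoff hierarchy plus $X(\Lambda)$. By Theorem \ref{thm:crystal}, at a minimum every block is a product set with the Kadanoff side lengths, and its rows and columns are intervals. Thus $U\in\cK_L$.

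Finally let $0<\varepsilon<1$. Under the Gaussian law, the activity of a code is the number of neurons that do not vanish identically. This number is at least $n$, and it equals $n$ for the codes that are optimal for $\mu_J$. So the mixture has the same optimal codes as $\mu_J$.
\end{proof}

\section{Conclusion and future works}

For three classes of fields, we have shown that a fully connected network trained by simulated annealing computes Kadanoff's block-spin transformation. No invariance was assumed of the training process, and no geometry was given to the network. The extracted features have the explicit form \eqref{eq:tree}. For these fields, this supplies the explicit description of learned features that \cite{GX2} lists as a future direction.

The result has limits. The sparsity penalty is a smoothed count of active neurons, and we prove nothing for the $\ell^1$ penalty. The thresholds for $\gamma,\tau,\kappa$ come from compactness, and we give no bound on the training time. The constants $J_0$ and $\lambda_0$ depend on the window and on the width $M$. We identify the feature layer, but not the individual hidden layers. We mention three open problems.

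(1) Find a loss for which the planar Ising model at its critical temperature yields square blocks. A fluctuation on a large block is then rarely exactly zero, so a penalty that measures its size will be needed.

(2) Extend Theorem \ref{thm:crystal} to $\mathbb{Z}^d$. This is the only missing step for the low-temperature Ising model in dimension $d\ge3$.

(3) Decide whether gradient training reaches the block-spin solution in polynomial time, and whether it learns the scales one after another.

\begin{thebibliography}{99}

\bibitem{GX1} Gong, F. Z., Xia, Z. G., Interpreting deep learning by establishing a rigorous corresponding relationship with renormalization group, 2022, arXiv:2212.00005.

\bibitem{GX2} Gong, F. Z., Xia, Z. G., Interpreting FCDNNs via RG on exponential family, 2026, arXiv:2606.00157.

\bibitem{MS} Mehta, P., Schwab, D. J., An exact mapping between the variational renormalization group and deep learning, 2014, arXiv:1410.3831.

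\bibitem{Kad} Kadanoff, L. P., Scaling laws for Ising models near $T_c$, \textit{Physics}, \textbf{2}, 1966, 263--272.

\bibitem{dMK} de Mello Koch, A., de Mello Koch, E., de Mello Koch, R., Why unsupervised deep networks generalize, 2020, arXiv:2012.03531.

\bibitem{KR} Koch-Janusz, M., Ringel, Z., Mutual information, neural networks and the renormalization group, \textit{Nature Phys.}, \textbf{14}, 2018, 578--582.

\bibitem{Len} Lenggenhager, P. M., G\"okmen, D. E., Ringel, Z., Huber, S. D., Koch-Janusz, M., Optimal renormalization group transformation from information theory, \textit{Phys. Rev. X}, \textbf{10}, 2020, 011037.

\bibitem{Har} Harsh, M., Tubiana, J., Cocco, S., Monasson, R., `Place-cell' emergence and learning of invariant data with restricted Boltzmann machines: breaking and dynamical restoration of continuous symmetries in the weight space, arXiv:1912.12942.

\bibitem{IG} Ingrosso, A., Goldt, S., Data-driven emergence of convolutional structure in neural networks, \textit{Proc. Natl. Acad. Sci. USA}, \textbf{119}, 2022, e2201854119.

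\bibitem{LSG} Lufkin, L., Saxe, A., Grant, E., Nonlinear dynamics of localization in neural receptive fields, \textit{NeurIPS}, 2024, arXiv:2501.17284.

\bibitem{OF} Olshausen, B. A., Field, D. J., Emergence of simple-cell receptive field properties by learning a sparse code for natural images, \textit{Nature}, \textbf{381}, 1996, 607--609.

\bibitem{BS} B\'enichou, B., Saito, N., Sparsity vs. statistical independence in adaptive signal representations: a case study of the spike process, 2001, arXiv:math/0104083.

\bibitem{PU} Pad, P., Unser, M., Optimality of operator-like wavelets for representing sparse AR(1) processes, 2013, arXiv:1312.1147.

\bibitem{CS} Cheon, G.-S., Shader, B. L., Sparse orthogonal matrices and the Haar wavelet, \textit{Discrete Appl. Math.}, \textbf{101}, 2000, 63--76.

\bibitem{Han} Hansel, G., Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables, \textit{C. R. Acad. Sci. Paris}, \textbf{258}, 1964, 6037--6040.

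\bibitem{AL} Aharoni, R., Linial, N., Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas, \textit{J. Combin. Theory Ser. A}, \textbf{43}, 1986, 196--204.

\bibitem{Kun} Kunin, D., Bloom, J. M., Goeva, A., Seed, C., Loss landscapes of regularized linear autoencoders, \textit{ICML}, 2019.

\bibitem{Jac} Jacot, A., Bottleneck structure in learned features: low-dimension vs regularity tradeoff, \textit{NeurIPS}, 2023.

\bibitem{FT} Fournier, N., Tardif, C., On the simulated annealing in $\mathbb{R}^d$, \textit{J. Funct. Anal.}, \textbf{281}, 2021, 109086, arXiv:2003.06360.

\bibitem{Ran} Rankin, R. A., The closest packing of spherical caps in $n$ dimensions, \textit{Proc. Glasgow Math. Assoc.}, \textbf{2}, 1955, 139--144.

\bibitem{FV} Friedli, S., Velenik, Y., Statistical mechanics of lattice systems, Cambridge University Press, Cambridge, 2017.

\end{thebibliography}

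\end{document}
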